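# Recursive Joint Simulation When Agents Can Tell the Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recursive joint simulation, AI agents watch nested simulations of their own interaction before they act. Kovařík, Oesterheld and Conitzer derived a folk theorem for this setting by assuming that simulations are indistinguishable from reality. We remove this assumption and identify what must take its place. In our model, worlds come from a countable set, errors may accumulate from level to level, and agents receive arbitrarily correlated private evidence. The device displays the data from which it builds each simulation, and it supplies public randomness. By the folk theorem, we mean that every interior feasible payoff above the pure-action minmax values is attained exactly in perfect public equilibrium.

We give a condition on sequences of devices, *self-concealment*, which mentions no game and implies the folk theorem. It is also necessary once each agent independently overlooks its evidence with a fixed positive probability. For a fixed simulator and simulation probability tending to one, this proviso is not needed. There, the folk theorem holds if and only if whatever an agent sees in reality almost surely reappears to it when the simulator is iterated forever. Thus a simulator that outputs noise can support the folk theorem, while an arbitrarily accurate one can leave defection as the only equilibrium outcome of a Prisoner's Dilemma, however deep the recursion.

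## 1 Introduction

Thought experiments about prediction and duplication tend to be stated with perfect equipment. The copy is exact, and nothing in the room reveals which awakening this is. When such a thought experiment is proposed as a mechanism for AI agents, we need to know which imperfections it can survive.

We ask this question about *recursive joint simulation* (Kovařík et al., 2024). Before some agents play a game, a device shows them a simulation of themselves in the same situation. That simulation contains another, and so on, until the device stops at random. Only the real actions matter. However, an agent that might be simulated must consider that its real opponents are watching. The interaction is equivalent to a repeated game, so it admits a folk theorem.

The equivalence requires that agents have no evidence about whether they are real. Its authors regard this as a serious practical objection. They ask for which agents it can be overcome, and they call for better measures of the difficulty (ibid., Sect. 6). The concern is a live one, since language models can often recognise when they are being tested (Needham et al., 2025).

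A natural conjecture is that the mechanism works when the simulations are accurate enough. To test it, consider two agents facing a Prisoner's Dilemma, and two devices that they might use.

The first device is crude. Each real agent sees a bank statement, and the device replaces it by random characters. Almost every simulated agent sees an obvious forgery. Nevertheless, a deep enough recursion sustains cooperation. Any particular statement is eventually produced by accident many times, so even the real agent should believe that it is probably simulated.

The second device is almost flawless. It copies the world exactly, except that a clock advances by one tick at each level. The real reading follows a bell curve whose width is a billion ticks. Nobody is ever certain of being real, and a typical real agent thinks it very unlikely. Nevertheless, nobody cooperates. An agent with an extremely early reading is almost sure that it is real, so it defects. Now take an agent whose reading is one tick later. If it is simulated, the real agents have an earlier reading and will defect whatever they see. So it has nobody to impress, and it defects as well. The argument continues through every reading.

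It is therefore not enough for agents to doubt that they are real. They must believe that they are watched by real agents who can respond, and this requires those agents to hold the same kind of belief. We call the resulting condition *self-concealment*. Our results hold for countable sets of worlds and for devices that display what they pass between levels and supply public randomness. The folk theorem always refers to interior payoffs above the pure-action minmax values.

- **Characterisation (Theorem 1).** Along any sequence of simulators and simulation probabilities, self-concealment implies the folk theorem in perfect public equilibrium. The converse holds if agents independently overlook their private evidence with any fixed positive probability.
- **Recurrence (Theorem 2).** A fixed simulator supports the folk theorem at large depths exactly when each agent's real view almost surely recurs. Otherwise, even Nash equilibria stay bounded away from full cooperation in some social dilemma.
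- **Depth (Theorem 3).** When simulated worlds are drawn independently, the required depth is determined by the individual agents' likelihood ratios. What the agents could detect together is irrelevant.
- **Unravelling (Theorem 4).** If the simulator drifts away from reality fast enough, no Nash equilibrium of an additive Prisoner's Dilemma has any cooperation. This can happen with arbitrarily small error per level.

The main difficulty in the positive results is that agents who are confident of being real cannot be deterred, and nobody else knows when this happens. Punishments therefore occur on the equilibrium path. They must be carried out by agents who may have such evidence themselves.

### Outline

Sections 2 and 3 cover related work and background. Section 4 introduces imperfect simulators and describes the agents' beliefs. Section 5 gives the characterisation, and Section 6 gives the other three theorems. We discuss limitations in Section 7 and conclude in Section 8. Appendix A shows that our two restrictions on payoffs cannot simply be dropped. Appendix B contains the detailed proofs.

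## 2 Related work

The closest work is Kovařík et al. (2024). Apart from public randomisation, their model is the special case of ours with one possible world. They also consider depth-dependent simulation probabilities, and they observe that a hard limit on depth brings back the problems of finitely repeated games. Our clock is a relative of that observation, although it involves neither a limit nor certainty. Simulation-based program equilibria (Oesterheld, 2019; Cooper et al., 2025) decentralise the device. Their folk theorems also rely on programs being unable to recognise a simulation.

Partial distinguishability has been studied for an evaluator who tests a single agent. Chen et al. (2024) and Kovařík et al. (2025, Sect. 3.1.4) consider signals that either reveal the truth or say nothing. They point out that observations which are unlikely in testing let an agent misbehave undetected. Lemma 5 below is a version of this idea. In our setting, the agents must also be given a reason to enforce each other's behaviour, which is why the condition becomes self-referential.

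Uncertainty about the end of a repeated game has been studied by Samuelson (1987), Bernheim and Dasgupta (1995), and Neyman (1999), among others. Relaxing cooperation in public states of high temptation goes back to Rotemberg and Saloner (1986). Chassang and Takahashi (2011) prove a folk theorem that is robust to small amounts of private information arriving independently over time. Hörner et al. (2015) treat persistent private information with finitely many states and communication. These results do not cover our setting, in which evidence may be strong, the stakes it implies may be unbounded, and states need not recur.

Our construction borrows several tools. The pattern of punishment followed by a lasting disadvantage is due to Fudenberg and Maskin (1986). Constraining some types to obey, letting the others best respond, and then checking the constraint is a method of Kajii and Morris (1997). Self-concealing sets are similar in spirit to the evident events of Monderer and Samet (1989).

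## 3 Background

### 3.1 Normal-Form Games

A game $\mathcal G$ has $N\ge2$ agents, finite action sets, and utilities $u_i$. A payoff vector is **feasible** if it lies in the convex hull of the vectors $u(a)$. The **pure minmax value** of agent $i$ is
$$\bar v_i=\min_{a_{-i}}\max_{a_i}u_i(a_i,a_{-i}).$$
We write $V(\mathcal G)$ for the interior, in $\mathbb R^N$, of the set of feasible $v$ with $v_i>\bar v_i$ for all $i$.

Our running example is the **donation game** $\mathcal D(b,c)$, where $b>c>0$. Cooperating costs an agent $c$ and gives $b/(N-1)$ to each other agent. Defecting costs and gives nothing. For $N=2$, this is a Prisoner's Dilemma. Its minmax values are zero, and its feasible set has non-empty interior.

### 3.2 Recursive Joint Simulation

Given a **simulation probability** $p\in(0,1)$, the device runs $T$ nested simulations, where $\Pr(T=t)=(1-p)p^t$. Depth $0$ is reality. The agents at depth $T$ act first. Each level then sees all actions taken below it and acts in turn. We say that depth $d$ is played in **round** $T-d$. Agents know their round but not their depth, and all copies of agent $i$ maximise the expectation of $u_i$ at the real action profile.

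## 4 Imperfect Simulators and the Inside Perspective

To build a simulation, a device scans the world it is in and renders a new world from the scan. Either step can introduce errors.

**Definition 1 (Simulator).** A simulator $\mathcal S$ consists of:

- countable sets $\mathcal Z$ of **worlds** and $\mathcal Y$ of **scans**;
- a distribution $\mu$ of the real world;
- a scanning rule $S:\mathcal Z\to\Delta(\mathcal Y)$ and a rendering rule $R:\mathcal Y\to\Delta(\mathcal Z)$;
- for each agent $i$, a function $o_i$ on $\mathcal Z$, its private **observation**.

The simulator generates an infinite **stack** by
$$Z_0\sim\mu,\qquad Y_d\sim S(Z_d),\qquad Z_{d+1}\sim R(Y_d).$$
The **view** of agent $i$ at depth $d$ is $W_d^i=(o_i(Z_d),Y_d)$. Observation noise can be included in the world, so observations may be correlated in any way.

The game $\mathrm{RJS}(\mathcal G,\mathcal S,p)$ is played on depths $0,\dots,T$, with $T$ independent of the stack. In each round, everyone sees the current scan and a fresh uniform random number. Everyone also sees the scans, random numbers and actions of earlier rounds. Together, these form the **public history**. In addition, each agent sees its own current and earlier observations.

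A strategy is **public** if it depends only on the public history and the current observation. A **perfect equilibrium** is a profile of public strategies that is a Nash equilibrium after every public history whose scans can occur. This is the perfect public equilibrium of Fudenberg et al. (1994). The relevant beliefs are as follows.

**Lemma 1 (Beliefs).** *Fix any strategy profile. Condition on round $t$ being reached with scan $y$, and on everything in earlier rounds, including their worlds. The probability that the current depth is $d$ and that $(Z_0,Y_0,\dots,Z_d,Y_d)$ equals a given sequence $x$ ending in $y$ is proportional to $p^d\Pr(x)$. In particular, it depends on the conditioning only through $y$.*

For a view $w$ and a set $F\subseteq\mathcal Y$, define
$$r_i(w)=\Pr(W^i_0=w),\qquad m_i^F(w)=\sum_{d\ge1}p^d\Pr(Y_0\in F,\ W^i_d=w).$$
We write $m_i=m_i^{\mathcal Y}$ and $\nu(y)=\Pr(Y_0=y)$. By Lemma 1, an agent with view $w$ gives weight $r_i(w)$ to being real. It gives weight $m_i^F(w)$ to being simulated while the real scan lies in $F$. Dividing by $r_i(w)+m_i(w)$ turns these weights into probabilities.

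## 5 Self-Concealment and Equivalence to the Folk Theorem

Folk theorems are limit statements. To allow the simulator and the depth to vary together, we consider arbitrary sequences $(\mathcal S_k,p_k)$, with $N$ fixed.

**Definition 2 (Folk theorem).** A sequence **satisfies the folk theorem** if, for every game $\mathcal G$ and every $v\in V(\mathcal G)$, the game $\mathrm{RJS}(\mathcal G,\mathcal S_k,p_k)$ has a perfect equilibrium with payoff exactly $v$ for all large $k$.

Think of $F$ as the set of real scans at which agents respond to what they have watched. Only simulations run from these scans provide incentives. Accordingly, call a view $w$ of agent $i$ **$(F,\kappa)$-exposed** if
$$m_i^F(w)<\kappa\,r_i(w).$$

**Definition 3 (Self-concealment).** A set $F\subseteq\operatorname{supp}\nu$ is **$(\kappa,\varepsilon)$-self-concealing** if $\nu(F)\ge1-\varepsilon$ and, for every $y\in F$,
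$$\Pr\big(\text{some agent's real view is }(F,\kappa)\text{-exposed}\mid Y_0=y\big)\le\varepsilon.\tag{1}$$
A sequence is **self-concealing** if, for all $\kappa,\varepsilon>0$, all its sufficiently late members have such a set.

Removing a scan from $F$ can expose views at other scans. For a finite simulator, we can start from $\operatorname{supp}\nu$ and repeatedly delete scans that violate (1). Since $m_i^F$ is monotone in $F$, this leaves the largest set satisfying (1).

For the converse, we let agents be occasionally inattentive. Let $\mathcal S^\lambda$ be the simulator in which each observation is replaced by a blank with probability $\lambda$. These erasures are independent across agents and levels, and independent of the stack. Formally, they are added to the world and ignored by the scan.

**Theorem 1 (Characterisation).** *Fix any $\lambda\in(0,1)$. For every sequence $(\mathcal S_k,p_k)$, the following are equivalent:*

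*(a) The sequence is self-concealing.*

*(b) The sequence $(\mathcal S_k^\lambda,p_k)$ satisfies the folk theorem.*

*Either condition implies that $(\mathcal S_k,p_k)$ itself satisfies the folk theorem.*

*Proof.* Combine Lemmas 2, 3 and 4 below. ∎

**Lemma 2.** *For $\lambda\in(0,1)$, the sequence $(\mathcal S_k,p_k)$ is self-concealing if and only if $(\mathcal S^\lambda_k,p_k)$ is.*

**Lemma 3.** *Every self-concealing sequence satisfies the folk theorem.*

*Proof sketch.* Outside $F$, the agents play a Nash equilibrium of $\mathcal G$. Inside $F$, they follow a plan with punishments, but exposed agents do whatever is best for them. Three observations keep the plan intact.

First, exposed views are by definition rare in simulations. With high probability, none occurs in the entire remaining play, however long it is. Second, we check only one randomly chosen agent per round. The cost of disobeying is then unaffected by the other agents' current actions, so beliefs about who is exposed cannot start a cascade. Third, punishments end at a rate tied to the probability that the current round is real. They therefore have the same strength wherever they begin. A fixed-point argument supplies the behaviour of the exposed agents. ∎

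**Lemma 4.** *Let $\lambda\in(0,1]$. If $(\mathcal S_k^\lambda,p_k)$ satisfies the folk theorem, then it is self-concealing.*

*Proof sketch.* We use a social dilemma with a large temptation and a much larger loss from miscoordination. Let $F$ contain the scans at which an equilibrium ever produces positive total payoff. All rewards must be paid out of this surplus, so exposed agents defect. An inattentive agent cannot know when this happens. Positive surplus at a scan therefore requires exposure to be rare there. ∎

The case $\lambda=1$ shows that for agents without private observations, self-concealment and the folk theorem are equivalent outright.

## 6 Recurrence, Depth and Unravelling: Why Accuracy Is the Wrong Measure

In two important cases, the condition becomes explicit. The converse then needs no inattention and applies to all Nash equilibria.

Say that a sequence **sustains cooperation** if, in every donation game, the supremum over Nash equilibria of the probability that all real agents cooperate tends to one. The folk theorem implies this property, since the total payoff is $b-c$ times the number of cooperators.

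**Lemma 5.** *For all $\beta,K>0$, there is $\gamma\in(0,1)$ with the following property. Suppose some agent $i$ has a set $A$ of views with $r_i(A)\ge\beta$ and $m_i(A)\le K$. Then in every Nash equilibrium of $\mathrm{RJS}(\mathcal D(1,1-\gamma),\mathcal S,p)$, some real agent defects with probability at least $\gamma$.*

### 6.1 Which simulators work at some depth?

Call $\mathcal S$ **recurrent** if, for every agent $i$, almost surely $W^i_d=W^i_0$ for some $d\ge1$.

**Theorem 2 (Recurrence).** *Fix $\mathcal S$ and let $p_k\to1$. The following are equivalent: (a) $\mathcal S$ is recurrent; (b) $(\mathcal S,p_k)$ satisfies the folk theorem; (c) $(\mathcal S,p_k)$ sustains cooperation.*

The real world itself need never be reproduced. Each agent's view must be, but different agents' views may reappear at different depths. This answers, within our model, the question of *for which agents* a given device works.

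Two examples show how little this has to do with accuracy.

*Noise repairs every simulator.* With any fixed positive probability, let the device ignore the scan and render a world from a fixed distribution of full support. Every possible view then occurs infinitely often. The modified simulator is recurrent, whatever the real world is and whatever the agents observe.

*Dimension can matter more than the error rate.* Let worlds be points of $\mathbb Z^n$, scanned exactly. With probability $\alpha>0$, rendering changes a uniformly chosen coordinate by $\pm1$, with equal chances. Otherwise it is exact. This walk is recurrent exactly when $n\le2$ (Pólya, 1921). So the folk theorem holds in two dimensions even if every simulation makes an error. In three dimensions, it fails however rare the errors are.

### 6.2 How deep must the recursion be?

Call a simulator **memoryless** if it has only one scan, so that simulated worlds are drawn independently. Let $P_i$ and $Q_i$ be the laws of agent $i$'s observation in reality and in simulation. Let $\bar T=p/(1-p)$ be the expected depth. All of these may vary along the sequence.

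**Theorem 3 (Depth).** *For a sequence of memoryless simulators, satisfying the folk theorem and sustaining cooperation are each equivalent to*
$$P_i\big(\{s:\ \bar T\,Q_i(s)<\kappa P_i(s)\}\big)\longrightarrow0\qquad\text{for all }i\text{ and all }\kappa>0.\tag{2}$$

For example, suppose each agent makes $\ell$ independent measurements. Each has law $P_i^1$ in reality and $Q_i^1$ in simulation, both of full support on a finite set. Let $\bar T=e^{\alpha\ell}$ and $\ell\to\infty$. By the law of large numbers, (2) holds if $\alpha$ exceeds
$$\max_i D_{\mathrm{KL}}(P_i^1\,\|\,Q_i^1),$$
and fails if $\alpha$ is smaller. The same kind of threshold governs importance sampling (Chatterjee and Diaconis, 2018). Here, the depth is set by the most perceptive individual, and the joint law of the observations plays no role.

### 6.3 When does cooperation vanish entirely?

For a scan $y$, let $\rho(y)=\limsup_{d\to\infty}\Pr(Y_d=y)^{1/d}$.

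**Theorem 4 (Unravelling).** *Suppose $p\,\rho(y)<c/b$. In every Nash equilibrium of $\mathrm{RJS}(\mathcal D(b,c),\mathcal S,p)$, almost surely no real agent cooperates when $Y_0=y$.*

The threshold cannot be improved. Suppose reality is intact, each rendering preserves this with probability $\rho$, and a broken world is visibly broken and stays so. An intact agent is real with probability $1-p\rho$. Grim trigger is then an equilibrium whenever $(1-p\rho)b\le b-c$, that is, whenever $p\rho\ge c/b$.

We can now make the clock example precise. Let worlds be integers, scanned exactly, with $\mu(z)\propto e^{-z^2/(2\sigma^2)}$ and $Z_{d+1}=Z_d+1$. The laws of $Z_0$ and $Z_1$ have the same support. Their total variation distance is $\mu(0)$, which tends to zero as $\sigma\to\infty$. A real agent's odds of being simulated are
$$\sum_{d\ge1}p^d\exp\!\Big(\frac{2dZ_0-d^2}{2\sigma^2}\Big).$$
As $\sigma\to\infty$ and $p\to1$, each term tends to one in probability, so these odds tend to infinity. Yet $\Pr(Y_d=y)=\mu(y-d)$ gives $\rho(y)=0$ for every $y$. By Theorem 4, all real agents defect, in every donation game and for every $\sigma$ and $p$.

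## 7 Two Objections to the Model

### 7.1 Is recurrence too cheap?

One might object that a noise generator cannot be a practical substitute for a good simulator. We agree. Theorem 2 says whether depth can compensate for a simulator's errors, and Theorem 3 shows that the price can be exponential in the amount of evidence. Better simulations can reduce that price greatly.

However, measuring how often an agent detects a simulation does not establish that the mechanism will work. The clock would pass such a test. Self-concealment is the relevant test at a finite depth, and the proof of Lemma 3 gives explicit values of $\kappa$ and $\varepsilon$ that suffice for a given target.

### 7.2 Is the model still too idealised?

We assume that everything passed between levels is displayed. A device can arrange this for its own data, but our positive results do not cover hidden channels between levels. We also treat observations as given, so agents cannot choose among mutually exclusive experiments or mark the world before it is scanned. The simulator's law is common knowledge, and computation is free.

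The converse in Theorem 1 concerns public strategies and uses inattention. For arbitrary sequences with both memory and infallible private observations, we prove only sufficiency. Finally, as with any folk theorem, the existence of cooperative equilibria does not ensure that agents select one.

## 8 Conclusion

Recursive joint simulation does not need simulations that are indistinguishable from reality. In the model studied here, self-concealment suffices, and with slightly inattentive agents nothing weaker gives the folk theorem. For a fixed simulator, the condition reduces to recurrence. Large errors can be offset by depth, whereas a small systematic drift can destroy all cooperation.

Two questions seem particularly worth pursuing. The first is what replaces self-concealment when levels share hidden state. The second is what happens when agents can alter the world being scanned, and so try to create a clock of their own.

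## Appendix A The Restrictions on Payoffs

With indistinguishable simulations, the Nash folk theorem uses mixed minmax values and needs no interiority. Private evidence changes this.

**Proposition 1.** *There are recurrent memoryless simulators and games for which, at every $p$:*

*(a) some interior feasible payoff strictly above the mixed minmax values is not a perfect equilibrium payoff;*

*(b) some feasible payoff strictly above the pure minmax values is not a Nash equilibrium payoff.*

*Proof.* (a) Two agents choose actions in $\{0,1\}$, with $u_1=\mathbf 1[a_1=a_2]$ and $u_2=a_2+2a_1$. The vector $(3/4,2)$ is interior and exceeds the mixed minmax values $(1/2,1)$. In reality, both agents observe the same uniform $s\in\{1,\dots,5\}$. In simulation, their observations are independent with full support, and the five values $Q_2(s)$ are distinct.

Fix a perfect equilibrium and a public history. At observation $s$, agent 2's advantage from action 1 is proportional to $1/5+\bar TQ_2(s)D$. Here $D$ is the expected difference in continuation values, which by independence does not depend on $s$. The advantage vanishes for at most one $s$. So agent 1 can match agent 2's real action with probability at least $4/5$, and its equilibrium payoff exceeds $3/4$.

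(b) We adapt an example of Fudenberg and Maskin (1986). Three agents have two actions each. All receive 1 if their actions agree, and 0 otherwise. The pure minmax values are zero. Let observations be independent across agents, both in reality and in simulation. Let $P_i$ and $Q_i$ have full support on $\mathbb N$, with $P_i/Q_i$ unbounded.

Let $\underline u$ be the infimum of Nash equilibrium payoffs. Fix an equilibrium and condition on the first public number. If round 0 is real, two agents each play some common action with probability at least $1/2$. The third agent therefore has a best reply in $\mathcal G$ worth at least $1/4$, regardless of its observation. It plays some such best reply with positive probability, because a worse action is suboptimal when $P_i(s)/Q_i(s)$ is large enough. By full support, it also plays this action with positive probability in simulation.

After any action profile of positive probability in simulation, past observations are independent across agents and irrelevant to future worlds. The continuation is thus a Nash equilibrium of the same game, and pays at least $\underline u$. By always choosing this action and then following that continuation, the third agent earns at least $(1-p)/4+p\underline u$. Hence $\underline u\ge1/4$, which excludes $(1/8,1/8,1/8)$. ∎

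If the device can display the lottery that an agent submits, the mixed minmax values can be restored. We simply add the finitely many minmax lotteries to $\mathcal G$ as actions before applying our results.

## Appendix B Proofs

### Proof of Lemma 1

Round $t$ has depth $d$ exactly when $T=t+d$. This event and the sequence $x$ have joint probability $(1-p)p^t\cdot p^d\Pr(x)$. Given $Y_d=y$, the $t$ deeper levels are generated from $y$ by $R$ and $S$. Their law depends neither on $d$ nor on the rest of $x$. Earlier actions depend only on those levels and on independent randomisation. The likelihood of the earlier rounds is therefore a common factor, which cancels. ∎

Since the lemma holds for every strategy profile, the same beliefs apply after deviations.

### Proof of Lemma 2

For a non-blank view, erasure multiplies both $r_i$ and $m_i^F$ by $1-\lambda$, so exposure is unchanged. If some agent is exposed before erasure, then with probability at least $1-\lambda$ some agent is exposed afterwards. Hence a $(\kappa,(1-\lambda)\varepsilon)$-self-concealing set for $\mathcal S^\lambda$ is $(\kappa,\varepsilon)$-self-concealing for $\mathcal S$.

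Conversely, let $F$ be $(2\kappa,\varepsilon)$-self-concealing for $\mathcal S$, with $\varepsilon\le1/2$. The blank view at $y\in F$ has real weight $\lambda\nu(y)$. Its simulated weight from $F$ is
$$\lambda\sum_s m_i^F(s,y)\ \ge\ 2\kappa\lambda(1-\varepsilon)\nu(y)\ \ge\ \kappa\lambda\nu(y).$$
So it is not $(F,\kappa)$-exposed, and $F$ is $(\kappa,\varepsilon)$-self-concealing for $\mathcal S^\lambda$. ∎

### Proof of Lemma 3

Rescale utilities to lie in $[0,1]$, and let $v\in V(\mathcal G)$. Choose $\delta\in(0,1)$ such that $v_j\ge\bar v_j+2\delta$ and $v-\delta e_j$ is feasible for every $j$, where $e_j$ is the $j$-th unit vector. Put
$$\kappa=2N/\delta^2,\qquad \eta=N(1+\kappa)\varepsilon,$$
with $\varepsilon$ small enough that $\eta\le\delta^2/4$. Given a $(\kappa,\varepsilon)$-self-concealing set $F$, we construct a perfect equilibrium whose payoff is within $\eta+\varepsilon$ of $v$ in each coordinate. Throughout, "exposed" means $(F,\kappa)$-exposed.

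**Step 1: The plan.** Call a round *active* if its scan lies in $F$. Define
$$M(y)=\sum_{d\ge0}p^d\Pr(Y_0\in F,\ Y_d=y),\qquad h(y)=\frac{\mathbf 1[y\in F]\,\nu(y)}{M(y)},$$
the latter when $M(y)>0$. Write $\Pr^F$ for probabilities conditional on $Y_0\in F$. By Lemma 1, a round with scan $y$ is real with $\Pr^F$-probability $h(y)$, whatever happened earlier.

The agents track a public *regime*, which is $\mathsf{Normal}$, $\mathsf{Punish}_j$ or $\mathsf{After}_j$ for some $j$. It starts at $\mathsf{Normal}$. Each round proceeds as follows, using independent draws extracted from its public number.

1. *Audit.* If the previous round was active, choose an agent $j$ uniformly. If $j$ had a prescribed action in that round and disobeyed, the regime becomes $\mathsf{Punish}_j$.
2. *Release.* If this round is active and the regime is $\mathsf{Punish}_j$, retain it with probability
$$\frac{\delta}{h(y)+(1-h(y))\delta}.$$
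Otherwise, change it to $\mathsf{After}_j$.
3. *Prescription.* If this round is active, prescribe actions as follows. In $\mathsf{Normal}$, draw a pure profile with expected payoff $v$. In $\mathsf{After}_j$, draw one with expected payoff $v-\delta e_j$. In $\mathsf{Punish}_j$, prescribe a pure minmax profile against $j$ to the others, and prescribe nothing to $j$.

Call a strategy profile *disciplined* if it has three properties. In inactive rounds, the agents play a fixed Nash equilibrium of $\mathcal G$. In active rounds, each agent's mixed action depends only on its view, the regime and the prescription. Finally, an agent obeys whenever it has a prescription and its view is not exposed. We call the remaining decisions in active rounds *free*.

Steps 2–4 apply to every disciplined profile.

**Step 2: Exposure is unlikely in the whole remaining play.** In an active round with scan $y$, agent $i$ has view $w=(s,y)$ with $\Pr^F$-probability
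$$\frac{r_i(w)+m_i^F(w)}{M(y)}.$$
If $w$ is exposed, this is at most $(1+\kappa)r_i(w)/M(y)$. Summing over exposed views and agents and using (1), someone is exposed in this round with probability at most $\eta h(y)$.

Exactly one of the remaining rounds is real, so the expected sum of $h$ over these rounds is one. Hence, from the start of any round, the $\Pr^F$-probability that anyone is exposed in any remaining active round is at most $\eta$.

**Step 3: Punishment lowers the offender's value.** Consider first the regime process with all audits omitted, started in $\mathsf{Punish}_j$. While the game continues, give it the score $\delta$ in $\mathsf{Punish}_j$ and $0$ otherwise. When the game ends, give it the score $1$ if the real round was played in $\mathsf{Punish}_j$, and $0$ otherwise.

Under $\Pr^F$, this score is a bounded martingale. An inactive round neither ends the game nor changes the regime. In an active round entered in $\mathsf{Punish}_j$, the expected new score is the retention probability times $h(y)+(1-h(y))\delta$, which equals $\delta$. The game ends almost surely. So the real round is played in $\mathsf{Punish}_j$ with probability exactly $\delta$, and otherwise in $\mathsf{After}_j$.

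Now restore the audits. For $M(y)>0$, let $U_i(y,\tau)$ be agent $i$'s expected payoff under $\Pr^F$, starting just after the audit in a round with scan $y$ and regime $\tau$. Couple the processes with and without later audits, using the same stack and public numbers. By Step 2, except with probability $\eta$, the regimes agree and all prescriptions are obeyed. Therefore
$$U_i(y,\mathsf{Punish}_i)\le\delta\bar v_i+(1-\delta)(v_i-\delta)+\eta\le v_i-\delta-\delta^2+\eta.$$
For $j\ne i$, we have $U_i(y,\mathsf{Punish}_j)\ge(1-\delta)v_i-\eta\ge v_i-\delta-\eta$. The last bound also holds in $\mathsf{Normal}$ and in every $\mathsf{After}$ regime. It follows that
$$U_i(y,\tau)-U_i(y,\mathsf{Punish}_i)\ge\delta^2-2\eta\ge\delta^2/2\qquad\text{for all }\tau\ne\mathsf{Punish}_i.\tag{3}$$

**Step 4: Required actions are optimal.** Suppose agent $i$ has a prescription and an unexposed view $w$. The regime is then some $\tau\ne\mathsf{Punish}_i$. Compare obeying with disobeying once, and measure payoffs using the weights of Section 4.

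If the round is real, disobeying gains at most one. This contributes at most $r_i(w)$.

If the round is simulated and $Y_0\notin F$, the real round is inactive, so the action has no effect.

If the round is simulated and $Y_0\in F$, the action matters only when $i$ is audited. This happens with probability $1/N$, and disobeying then replaces $\tau$ by $\mathsf{Punish}_i$, whatever the others did. By Lemma 1, the continuation values given the current world and the next scan $y'$ are $U_i(y',\cdot)$. By (3), the loss is at least
$$m_i^F(w)\,\frac{\delta^2}{2N}\ \ge\ \kappa\, r_i(w)\,\frac{\delta^2}{2N}=r_i(w).$$
So obeying is optimal. In inactive rounds, actions do not affect later play, and the fixed Nash equilibrium is optimal too.

**Step 5: Free actions can be made optimal.** There are countably many free decisions, indexed by an agent, a view that can occur, a regime and a prescription. The disciplined profiles thus form a countable product of simplices, which is compact and convex in the product topology.

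Fix a free decision and an action. Consider the expected payoff from taking that action once, with a disciplined profile $\pi$ governing all other play. By Lemma 1, this is an average over countably many finite sequences $x$, with weights that do not depend on $\pi$. Each term lies in $[0,1]$ and is a polynomial in finitely many coordinates of $\pi$. The payoff is therefore continuous in $\pi$.

Map $\pi$ to the set of disciplined profiles that maximise this payoff at every free decision. This correspondence has non-empty convex values and a closed graph. Any such self-correspondence of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point (Fan, 1952; Glicksberg, 1952).

At a fixed point, no agent gains from a one-round deviation, by construction and Step 4. Lemma 1 shows that this remains true given the agent's earlier observations. By backward induction, no deviation over finitely many rounds is profitable. Payoffs are bounded, and the probability of more than $n$ further rounds tends to zero independently of play. So no deviation is profitable, and the fixed point is a perfect equilibrium.

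Conditional on $Y_0\in F$, its payoff is within $\eta$ of $v$, by the coupling in Step 3. Unconditionally, it is within $\eta+\varepsilon$ of $v$.

**Step 6: Exact payoffs.** Choose a simplex in $V(\mathcal G)$ with $v$ in its interior. Along a self-concealing sequence, Steps 1–5 eventually give perfect equilibria with payoffs arbitrarily close to each vertex. For large $k$, the vector $v$ is a convex combination of these payoffs. An independent draw from the public number in round 0 selects among the equilibria with the required weights. ∎

### Proof of Lemma 4

Fix $\kappa>0$ and $\varepsilon\in(0,1)$. Put
$$g=N\kappa,\qquad \theta=\frac{\lambda\varepsilon}{2N},\qquad L=N(1+g)+\frac N\theta.$$
Consider the following game. If all agents cooperate, each gets 1. If all defect, each gets 0. In every other outcome, which we call *split*, defectors get $1+g$ and cooperators get $-L$.

Switching from cooperation to defection always gains at least $g$. Defecting guarantees zero, and the minmax values are zero. The total payoff is always at most $N$, and in a split outcome it is at most $-N/\theta$. The feasible set contains $\mathbf 0$, $\mathbf 1$, and each $(1+g+L)e_i-L\mathbf 1$, so it has non-empty interior. We can therefore choose $v\in V(\mathcal G)$ with every $v_i>1-\varepsilon$.

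For large $k$, take a perfect equilibrium for $(\mathcal S_k^\lambda,p_k)$ with payoff $v$. For a public history $H$ with current scan in $\operatorname{supp}\nu$, let $\phi(H)$ be the expected total payoff conditional on this round being real. Define
$$F=\{y\in\operatorname{supp}\nu:\ \phi(H)>0\text{ for some }H\text{ with current scan }y\}.$$
Histories off the equilibrium path are included. We show that $F$ is $(\kappa,\varepsilon)$-self-concealing.

*The set is large.* We have $\phi\le N$ everywhere and $\phi\le0$ at scans outside $F$. The expected total payoff is thus at most $N\nu(F)$, which gives $\nu(F)\ge1-\varepsilon$.

*Exposed agents defect.* In the same way, the total continuation value after any public history $H'$ is at most $N\Pr(Y_0\in F\mid H')$. Each agent's value is non-negative, since it can always defect. So each agent's value lies between $0$ and $N\Pr(Y_0\in F\mid H')$.

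By Lemma 1, this upper bound depends only on the current scan of $H'$. Since strategies are public, the values are also unchanged by conditioning on earlier observations. An agent with view $w$ that switches once from cooperation to defection therefore gains at least $g\,r_i(w)$ and loses at most $Nm_i^F(w)$. If $w$ is $(F,\kappa)$-exposed, the gain is strictly larger. Such an agent defects with probability one, after every public history.

*Exposure is rare at each scan in $F$.* Fix $y\in F$ and a history $H$ with scan $y$ and $\phi(H)>0$. Condition on $H$ and on this round being real. The world then has the law of $Z_0$ given $Y_0=y$. Let $x$ be the probability that all cooperate, and $z$ the probability of a split. Since $0<\phi(H)\le Nx-Nz/\theta$, we have $z<\theta x$.

Fix distinct agents $i$ and $j$. Let $q\ge x>0$ be the probability that $i$ cooperates. Let $\alpha$ be the probability that $j$ cooperates on seeing a blank. Agent $j$'s erasure and randomisation are independent of $i$'s action, so
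$$\lambda\big(q(1-\alpha)+(1-q)\alpha\big)\le z<\theta q.$$
The first term gives $1-\alpha<\theta/\lambda\le1/2$. The second then gives $1-q<2\theta/\lambda=\varepsilon/N$. Exposed agents defect, so $i$ is exposed with probability at most $\varepsilon/N$. Summing over $i$ proves (1). ∎

### Proof of Lemma 5

We may assume $\beta\le1$. Put $J=\lceil2K/\beta\rceil$ and $\gamma=\beta/(8J)$. Let $C$ count the depths $1\le d\le T$ at which agent $i$'s view lies in $A$. Then $\mathbf E[C]=m_i(A)\le K$, so $\Pr(C\ge J)\le\beta/2$. For some $j<J$, the event
$$E=\{W^i_0\in A,\ C=j\}$$
therefore has probability at least $\beta/(2J)=4\gamma$.

Fix a Nash equilibrium, and let $B$ be the event that some real agent defects in it. Let $i$ deviate by defecting from the $(j+1)$-th time its view lies in $A$ onwards. Couple the two plays until that time.

On $E$, the deviation starts in the real round and gains at least $(1-\gamma)-\mathbf 1_B$. Elsewhere, it either never starts or yields a non-negative payoff. The equilibrium payoff is at most $\gamma+\mathbf 1_B$, so the deviation loses at most this much. Taking expectations gives
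$$0\ge(1-\gamma)\Pr(E)-\gamma-\Pr(B).$$
Since $\gamma\le1/2$, it follows that $\Pr(B)\ge\gamma$. ∎

### Proof of Theorem 2

For a view $w=(s,y)$ with $r_i(w)>0$, let
$$f_i(w)=\Pr(W^i_d=w\text{ for some }d\ge1\mid Y_0=y).$$
The stack below any level depends only on that level's scan. So each occurrence of $w$ is followed by another with probability $f_i(w)$. The simulator is recurrent exactly when all these probabilities equal one.

*(a) implies (b).* Fix $\kappa,\varepsilon>0$ and a finite $F\subseteq\operatorname{supp}\nu$ with $\nu(F)\ge1-\varepsilon$. Consider $w=(s,y)$ with $y\in F$ and $r_i(w)>0$. Given $Y_0=y$, this view occurs infinitely often. Hence
$$m_i^F(w)\ge\sum_{d\ge1}p_k^d\Pr(Y_0=y,\ W_d^i=w)\longrightarrow\infty,$$
and $w$ is eventually unexposed. By dominated convergence, the left side of (1) tends to zero for each $y\in F$. As $F$ is finite, it is $(\kappa,\varepsilon)$-self-concealing for large $k$. Now apply Lemma 3.

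*(b) implies (c).* In a donation game, $V(\mathcal G)$ contains vectors arbitrarily close to $(b-c)\mathbf 1$. At such payoffs, the expected number of defectors is arbitrarily small.

*(c) implies (a).* Suppose $f_i(w)<1$ for some $w$ with $r_i(w)>0$. The expected number of occurrences of $w$ is at most $1/(1-f_i(w))$, which bounds $m_i(w)$ for every $p$. Lemma 5, with $A=\{w\}$, contradicts (c). ∎

### Proof of Theorem 3

With one scan, $r_i(s)=P_i(s)$ and $m_i(s)=\bar TQ_i(s)$. Condition (2) is then exactly self-concealment. By Lemma 3, it implies the folk theorem, and hence that cooperation is sustained.

If (2) fails, there are $i$, $\kappa$ and $\beta>0$ such that the set $A=\{s:\bar TQ_i(s)<\kappa P_i(s)\}$ has $r_i(A)\ge\beta$ along a subsequence. We also have $m_i(A)\le\kappa$. By Lemma 5, the sequence does not sustain cooperation. ∎

### Proof of Theorem 4

Fix a Nash equilibrium and a round $t_0$. Let $B$ be the event that round $t_0$ is reached and has scan $y$. Let $X_i$ indicate that agent $i$ cooperates in reality. For $t\ge t_0$, define
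$$a_t=\sum_i\mathbf E\big[X_i\,\mathbf 1_B\,\mathbf 1_{T\ge t}\big].$$

Suppose that, on $B$, agent $i$ deviates by defecting from round $t$ onwards. If $T=t$, it saves $cX_i$ and receives the same donations. If $T>t$, it saves $cX_i$ and at worst loses all donations. The deviation is unprofitable, so
$$c\,\mathbf E\big[X_i\mathbf 1_B\mathbf 1_{T\ge t}\big]\le\frac b{N-1}\sum_{j\ne i}\mathbf E\big[X_j\mathbf 1_B\mathbf 1_{T\ge t+1}\big].$$
Summing over $i$ gives $c\,a_t\le b\,a_{t+1}$. Moreover, $\Pr(B,\ T=t_0+d)\le p^d\Pr(Y_d=y)$. For every $\ell$, we thus have
$$a_{t_0}\le(b/c)^\ell a_{t_0+\ell}\le N(b/c)^\ell\sum_{d\ge\ell}p^d\Pr(Y_d=y).$$
Since $p\rho(y)<c/b$, the right side tends to zero. So $a_{t_0}=0$, and almost surely nobody cooperates in reality on $\{T=t_0,\ Y_0=y\}$. This holds for every $t_0$. ∎
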